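\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Exact information limits for grouped multiplex networks\\ with individual components of any rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

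\begin{abstract}
The GroupMultiNeSS model of \citet{gmn} writes each layer of a multiplex network as the sum of a shared, a group-specific, and an individual component. Existing guarantees for such models give rates of convergence, and need individual components of small rank. They do not say how much individual variation costs, or how small a difference between groups can be detected. We answer both questions exactly for Gaussian edges and randomly oriented individual components with unknown spectra, up to full rank. Each layer is worth a fraction $\Phi$ of a layer with no individual component, where $\Phi$ is the free Fisher information of its spectrum. We express $\Phi$ through the individual eigenvalues and show that its worst-case value at rank $\gamma n$ is $(1-\gamma)^2$. We develop a fitting procedure that extracts all of this information without knowing the spectra, and prove that no procedure can extract more. This gives exact minimax constants for the shared and group components, and the sharp threshold for detecting a difference between two groups. The number of layers may grow arbitrarily slowly, or almost exponentially, with the number of nodes $n$.
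\end{abstract}

\section{Introduction}

Samples of networks on a common node set, such as brain connectivity networks of patients and controls, vary a great deal from one subject to the next. This variation is a major obstacle to seeing what the subjects share and how the groups differ. The MultiNeSS model \citep{multiness} accounts for it by giving each layer its own latent dimensions, and GroupMultiNeSS \citep{gmn} adds dimensions shared within groups. With Gaussian edges, layer $\ell$ of group $k$ is the $n\times n$ matrix
\begin{equation}\label{model}
A_{k\ell}=S+Q_k+R_{k\ell}+E_{k\ell},\qquad k=1,\dots,K,\quad \ell=1,\dots,m_k,
\end{equation}
where $S$, $Q_k$, and $R_{k\ell}$ are the shared, group, and individual components, and $E_{k\ell}$ is noise of variance $\sigma^2$.

Theory for these models compares an estimator with an oracle that knows the individual components. \citet{gmn} match the oracle rate up to constants when the individual eigenvalues are of order $n^a$ with $a>1/2$, the cosines between individual subspaces are $O(n^{1/2-a})$, and $m_k=O(n^{a-1/2})$. \citet{tian} treat general edge distributions with fixed latent dimensions. For the related problem of estimating a shared subspace, \citet{yangma} and \citet{song} obtain minimax rates up to constants or logarithms. None of these results identifies the exact price of individual variation, and the network results exclude individual ranks comparable to $n$, a natural regime for networks with about a hundred nodes. Powerful tests of group differences, which \citet{gmn} name as the next step, depend on that price, since detection has a threshold at a specific constant.

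Here we find the price when the individual components are randomly oriented and their eigenvalues are unknown. We attach a number $\Phi_{k\ell}\in(0,1]$ to each layer and show that group $k$ has \emph{effective size} $J_k=\sum_\ell\Phi_{k\ell}$, in the following asymptotic sense.
\begin{itemize}
\item The minimax squared Frobenius error for $S+Q_k$ of rank at most $d$ is $2\sigma^2nd/J_k$.
\item A difference between two groups can be reliably detected if its operator norm exceeds $\sigma\sqrt{n(1/J_1+1/J_2)}$ by any fixed factor, and cannot if it falls short by any fixed factor.
\end{itemize}
The oracle has the same formulas with $m_k$ in place of $J_k$. One convex program and one spectral transformation per layer attain both limits. An individual component of rank $r$ has $\Phi\ge(1-r/n)^2$. Thus individual components of rank $o(n)$ cost nothing, not even a constant, whatever their eigenvalues.

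The closest earlier work concerns a single spiked matrix. For independent non-Gaussian noise, \citet{perry} showed that the detection threshold is set by the classical Fisher information and is reached by transforming the entries. Our results are a spectral counterpart, with the free Fisher information of \citet{voiculescu} and a transformation of the eigenvalues. For one matrix with rotationally invariant noise, \citet{barbier} and \citet{chen} derive information limits by the non-rigorous replica method, and \citet{dudeja} prove optimality within a class of iterative algorithms. Our transformation is an empirical version of the weak-signal limit of the preprocessing in \citet{barbier}. The present problem has many layers with different unknown spectra and an unknown, possibly very large, common part. Our lower bounds apply to all procedures. They use the second moment method \citep{mrz,perry}, although the likelihood of a layer has no closed form. The main new ingredient is a rearrangement argument that controls the posterior distribution of the noise.

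Section~\ref{sec:model} presents the model and the information in a layer, and Section~\ref{sec:fit} the fitting procedure. Section~\ref{sec:theory} states the upper and lower bounds and their consequences. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{A model with individual components of any rank}\label{sec:model}

We take the noise variance to be $\sigma^2$ off the diagonal and $2\sigma^2$ on it, as in Proposition 3.2 of \citet{gmn}. We treat $\sigma$ as known, and \emph{from now on divide every matrix in \eqref{model} by $\sigma\sqrt n$}. The $E_{k\ell}$ are then independent draws from the Gaussian orthogonal ensemble (GOE), with density proportional to $\exp(-\frac n4\tr E^2)$. Write
\[
B_k=S+Q_k,\qquad Y_{k\ell}=R_{k\ell}+E_{k\ell}.
\]
For a symmetric matrix $X$, let $\|X\|$, $\|X\|_F$, and $\|X\|_*$ be its operator, Frobenius, and nuclear norms. Let $\tau(X)=n^{-1}\tr X$, let $\hat\mu_X$ be the empirical distribution of its eigenvalues, and let $[X]_d$ be its truncation to the $d$ eigenvalues of largest magnitude. Functions act on a matrix through its eigenvalues, and $o_P(1)$ for a matrix refers to the operator norm.

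\subsection{Randomly oriented individual components}

\begin{assumption}\label{as:haar}
$R_{k\ell}=O_{k\ell}\Lambda_{k\ell}O_{k\ell}^\top$, where the $\Lambda_{k\ell}$ are unknown diagonal matrices and the $O_{k\ell}$ are Haar orthogonal matrices, independent of each other and of the noise.
\end{assumption}

The ranks, signs, and sizes of the eigenvalues may differ across layers and groups, and need not be bounded. For example, suppose that in each layer the individual latent positions of the nodes are i.i.d.\ centered Gaussian vectors, of any dimension, covariance, and signature, independently across layers. Then Assumption~\ref{as:haar} holds conditionally on the eigenvalues.

\subsection{The information in a layer}

For $\Lambda=\diag(t_1,\dots,t_n)$, define
\begin{equation}\label{phi}
\Phi(\Lambda)=\frac8\pi\int_0^\infty\!\!\int_{-\infty}^\infty s^2\Bigl(\frac1n\sum_{j=1}^n\frac1{(u-t_j)^2+s^2}-1\Bigr)_+du\,ds,
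\qquad J_k=\sum_{\ell=1}^{m_k}\Phi(\Lambda_{k\ell}).
\end{equation}
Let $\nu=\hat\mu_\Lambda$, and let $\mu$ be the free convolution of $\nu$ with the semicircle law on $[-2,2]$. It is the deterministic approximation to the spectrum of $R+E$. Denote its density by $p$, and let $\xi(x)=2\,\mathrm{p.v.}\!\int(x-y)^{-1}d\mu(y)$. The next proposition, proved in Section~\ref{pf:info}, identifies $\Phi$ as the free Fisher information of $\mu$.

\begin{proposition}\label{prop:phi}
Let $\Lambda$ have rank $r$. Then:
\begin{enumerate}
\item $\Phi=\int\xi^2d\mu=\frac{4\pi^2}3\int p^3dx$.
\item $\max\{(1-r/n)^2,\ (1+\operatorname{Var}\nu)^{-1}\}\le\Phi\le1$.
\item If the largest number of nonzero eigenvalues in an interval of length one is $o(n)$, then $\Phi=(1-r/n)^2+o(1)$.
\end{enumerate}
\end{proposition}

\begin{remark}
Plain averaging of layers treats $R$ as extra noise and obtains only $(1+\operatorname{Var}\nu)^{-1}$ from each. If $R$ has rank $n/4$ with large, spread-out eigenvalues, this tends to zero while $\Phi\to9/16$.
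\end{remark}

\section{Fitting the model}\label{sec:fit}

\subsection{A convex pilot and a spectral update}

For a symmetric matrix $Y$ with eigenvalues $y_i$ and eigenvectors $u_i$, and for $s>0$, define
\begin{equation}\label{score}
\mathcal D(Y)=\frac1n\sum_{i,j}\rho(y_i-y_j),\qquad
\Psi_s(Y)=\sum_i\Bigl(\frac2n\sum_j\frac{y_i-y_j}{(y_i-y_j)^2+s^2}\Bigr)u_iu_i^\top,
\end{equation}
where $\rho(x)=\int_0^x\arctan t\,dt$. The function $\mathcal D$ is a smooth spectral analogue of the Wilcoxon dispersion of \citet{jaeckel}. It is convex, since it equals $n^{-1}\tr\rho(Y\otimes I-I\otimes Y)$. Algorithm~\ref{alg} uses $\mathcal D$ to center the layers and $\Psi$ to make one efficient update. It needs no ranks and no knowledge of the $\Lambda_{k\ell}$.

\begin{algorithm}[h]
\caption{Estimating $B_k$ and $J_k$ for group $k$}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} layers $\{A_{k\ell}\}_{\ell=1}^{m_k}$, penalty $\lambda_k$, bandwidth $\eta_k$.
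\State $\tilde B_k\gets\argmin_{B=B^\top}\bigl\{m_k^{-1}\sum_\ell\mathcal D(A_{k\ell}-B)+\lambda_k\|B\|_*\bigr\}$
\State $\hat\Psi_{k\ell}\gets\Psi_{\eta_k}(A_{k\ell}-\tilde B_k)$ for $\ell=1,\dots,m_k$
\Statex \textbf{Output:} $\hat J_k=\sum_\ell\tau(\hat\Psi_{k\ell}^2)$ and $\hat B_k=\tilde B_k+\hat J_k^{-1}\sum_\ell\hat\Psi_{k\ell}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The matrix $Y-\Psi_\eta(Y)$ is a smoothed version of the rotationally invariant estimator of $R$ \citep{bun}. So the update subtracts an estimated individual component from each layer and averages the residuals, as \citet{gmn} do. It replaces their soft thresholding by a rule learned from the spectrum of the layer, and it divides by $\hat J_k$ instead of $m_k$.
\end{remark}

\subsection{Contrasts and separate components}

For a nonzero $c\in\mathbb R^K$, let $B_c=\sum_kc_kB_k$ and $J_c=(\sum_kc_k^2/J_k)^{-1}$, and define $\hat B_c$ and $\hat J_c$ in the same way. The main cases are $B_c=S+Q_k$ and $B_c=Q_1-Q_2$. Given a bound $d$ on the rank of $B_c$, we apply the shrinkage rule known to be optimal in Gaussian noise \citep{gavish}:
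\begin{equation}\label{shrink}
\check B_c=\hat J_c^{-1/2}\varphi\bigl([\hat J_c^{1/2}\hat B_c]_d\bigr),\qquad \varphi(x)=\operatorname{sign}(x)\sqrt{(x^2-4)_+}.
\end{equation}

To separate $S$ from the $Q_k$, given their ranks $d_0$ and $d_k$, we use the parallel sum of \citet{anderson}. When the latent spaces are linearly independent, $S=2B_1(B_1+B_2)^\dagger B_2$. With $\hat C=[\hat B_1+\hat B_2]_{d_0+d_1+d_2}$, set
\begin{equation}\label{split}
\tilde S=[\hat B_1\hat C^\dagger\hat B_2+\hat B_2\hat C^\dagger\hat B_1]_{d_0},\quad
\hat Q_k=[\hat B_k-\tilde S]_{d_k},\quad
\hat S=\Bigl[\frac{\sum_k\hat J_k(\hat B_k-\hat Q_k)}{\sum_k\hat J_k}\Bigr]_{d_0}.
\end{equation}

\section{Optimality results}\label{sec:theory}

Limits are taken as $n\to\infty$ along an arbitrary sequence of parameters, so the results are uniform over parameters satisfying the assumptions.

\begin{assumption}\label{as:size}
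$K$ is fixed and the ranks of the $B_k$ are bounded. For each $k$, we have $m_k\to\infty$, $\log m_k=o(n)$, and $J_k\ge c_Jm_k$ for a constant $c_J>0$.
\end{assumption}

By Proposition~\ref{prop:phi}, the last condition holds if a fixed fraction of the layers in each group have individual rank at most $\gamma n$ for some $\gamma<1$, or have bounded $\operatorname{Var}\nu$. The eigenvalues of the $B_k$ are unrestricted. Our first result says that Algorithm~\ref{alg} turns group $k$ into the average of $J_k$ layers with no individual components.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:haar} and~\ref{as:size} hold. Let $\lambda_k=c_\lambda m_k^{-1/2}$, with $c_\lambda$ fixed and larger than a universal constant, and let $\eta_k\to0$ with $\eta_k\ge\min(m_k,n)^{-1/30}$. Then $\hat J_k/J_k\to1$ in probability, and on an extended probability space there are independent GOE matrices $G_1,\dots,G_K$ such that
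\[
\bigl\|J_k^{1/2}(\hat B_k-S-Q_k)-G_k\bigr\|\to0\quad\text{in probability}.
\]
\end{theorem}

The second result says that nothing more can be extracted. Consider one latent dimension $v$, drawn uniformly from the unit sphere, which enters group $k$ with weight $\delta_k$. Equal weights give a shared dimension, and a single nonzero weight gives a group-specific one. Let $\PP_0$ be the law of the data when $B_k=B_k^0$ for all $k$. Let $\PP_1$ be the joint law of $v$ and the data when $B_k=B_k^0+\delta_kvv^\top$.

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{as:haar} and~\ref{as:size} hold, and $\sum_kJ_k\delta_k^2\to\theta^2$ with $0<\theta<\infty$. The following hold even if all $\Lambda_{k\ell}$, $B_k^0$, and $\delta_k$ are known.
\begin{enumerate}
\item If $\theta<1$, every test whose rejection probability tends to zero under $\PP_0$ also has rejection probability tending to zero under $\PP_1$.
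\item Every orthogonal projection $\hat\Pi$ of bounded rank computed from the data satisfies, under $\PP_1$,
\[
\|\hat\Pi v\|^2\le(1-\theta^{-2})_++o_P(1).
\]
\end{enumerate}
\end{theorem}

We state three consequences, all under the assumptions of Theorem~\ref{thm:upper}. Let $\mathcal R(\theta)=\theta^2$ for $|\theta|\le1$ and $\mathcal R(\theta)=2-\theta^{-2}$ for $1<|\theta|\le\infty$.

\begin{corollary}[Exact estimation error]\label{cor:risk}
\leavevmode
\begin{enumerate}
\item If $B_c$ has rank at most $d$, and the $d$ leading eigenvalues of $J_c^{1/2}B_c$ converge to $\theta_1,\dots,\theta_d\in[-\infty,\infty]$, then
$J_c\|\check B_c-B_c\|_F^2\to\sum_j\mathcal R(\theta_j)$ in probability.
\item Let $\theta_1,\dots,\theta_d$ be distinct nonzero numbers and $v_1,\dots,v_d$ independent uniform unit vectors. Let $B_k=B_k^0+c_kJ_c^{1/2}J_k^{-1}\sum_j\theta_jv_jv_j^\top$, with the $B_k^0$ known. Then every estimator $\bar B$ satisfies
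$J_c\|\bar B-B_c\|_F^2\ge\sum_j\mathcal R(\theta_j)-o_P(1)$.
\end{enumerate}
In particular, the minimax squared error over $\operatorname{rank}B_c\le d$, in probability, is $(2d+o(1))/J_c$.
\end{corollary}

\begin{corollary}[Sharp threshold for group differences]\label{cor:test}
Consider testing $Q_1=Q_2$ against $\|Q_1-Q_2\|\ge\theta(J_1^{-1}+J_2^{-1})^{1/2}$. If $\theta>1$, then for any $t\in(2,\theta+\theta^{-1})$ the test that rejects when
\[
\|\hat B_1-\hat B_2\|>t\,(\hat J_1^{-1}+\hat J_2^{-1})^{1/2}
\]
has both worst-case error probabilities tending to zero. If $\theta<1$, no test has this property.
\end{corollary}

The individual spectra of the two groups may differ under the null hypothesis, so the layers need not be exchangeable.

\begin{corollary}[Shared and group components]\label{cor:split}
Suppose that $K\ge2$, the ranks $d_0,\dots,d_K$ are fixed, and each $m_k$ is of the order of $M=\sum_km_k$. Suppose the cosines between the column spaces of $S,Q_1,\dots,Q_K$ tend to zero, and their nonzero eigenvalues multiplied by $M^{1/2}$ diverge. Then the estimators \eqref{split} satisfy
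\[
\|\hat S-S\|_F^2=\frac{2d_0+o_P(1)}{J_1+\dots+J_K},\qquad \|\hat Q_k-Q_k\|_F^2=\frac{2d_k+o_P(1)}{J_k}.
\]
No estimator achieves a smaller constant along all such parameter sequences.
\end{corollary}

\section{Discussion}\label{sec:disc}

Individual variation acts on group-level inference through one number per layer, which can be estimated from the spectrum of that layer. The individual components do not have to be of low rank, or even consistently estimable, for the shared and group components to be recovered optimally.

Random orientation is a real restriction. It rules out individual components that systematically favor the same directions, and our results do not contain those of \citet{gmn}, which allow fixed individual components and growing $K$, $d_0$, and $d_k$. We have also assumed Gaussian edges with an observed diagonal. The results are asymptotic, the exponent in the bandwidth condition is not optimized, and we have not studied finite-sample performance. Binary edges and a bounded number of layers are not covered.

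\appendix
\section{Proofs}

Let $\cZ(X)=\E_u\exp(\frac n2u^\top Xu)$, with $u$ uniform on the unit sphere. Let $f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$, with $f^{[1]}(x,x)=f'(x)$. For a probability measure $\alpha$, write $g_\alpha(z)=\int(z-x)^{-1}d\alpha(x)$ and
\[
\psi_s^\alpha(x)=2\re g_\alpha(x+is),\qquad V_s(\alpha)=\int(\psi_s^\alpha)^2d\alpha,\qquad H_s(\alpha)=\iint(\psi_s^\alpha)^{[1]}d\alpha\,d\alpha.
\]
We abbreviate $V_s(\hat\mu_Y)$ and $H_s(\hat\mu_Y)$ to $V_s(Y)$ and $H_s(Y)$. Then $\Psi_s(Y)=\psi_s^{\hat\mu_Y}(Y)$ is traceless, has norm at most $1/s$, and satisfies $\tau(\Psi_s(Y)^2)=V_s(Y)$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it has probability at least $1-e^{-cn}$ for $n\ge n_0$. Here $c$ and $n_0$ may depend on tolerances fixed beforehand, but never on $\Lambda$. For example, $\|E\|\le5/2$ w.o.p. Besides textbook inequalities, we use four published results.

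\begin{description}
\item[(F1)] \citep{biane}. The measure $\mu$ has compact support and a continuous density, and $g_\mu$ extends continuously to the closed upper half-plane. Let $h(u)=\inf\{s>0:\int((u-t)^2+s^2)^{-1}d\nu(t)\le1\}$. Then $\omega(z)=z-g_\mu(z)$ is a homeomorphism from the closed upper half-plane onto $\{u+is:s\ge h(u)\}$, and $g_\mu=g_\nu\circ\omega$.

\item[(F2)] \citep[Theorems 2.1 and 2.2]{bgn}. Let $\Theta$ have bounded rank and eigenvalues with finite limits $\theta_j$, and let $G$ be an independent GOE matrix. Each $|\theta_j|>1$ gives an eigenvalue of $\Theta+G$ tending to $\theta_j+\theta_j^{-1}$, and all other eigenvalues have magnitude at most $2+o_P(1)$. The corresponding eigenvector has squared projection $1-\theta_j^{-2}+o_P(1)$ on the eigenvectors of $\Theta$ with limit $\theta_j$, and $o_P(1)$ on the rest of the range of $\Theta$. By the Weyl and Davis--Kahan inequalities, this persists under $o_P(1)$ perturbations.

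\item[(F3)] \citep[Theorem 6]{gm}. Suppose $\hat\mu_{X_n}$ tends to the semicircle law $\mu_{sc}$, the smallest eigenvalue of $X_n$ converges, and the largest tends to $\lambda$. Then for $t\ge1$,
\[
n^{-1}\log\cZ(tX_n)\to\mathcal J(t,\lambda):=\tfrac12\Bigl[t\lambda-1-\log t-\int\log(\lambda-x)\,d\mu_{sc}(x)\Bigr].
\]
This is nondecreasing in $\lambda\ge2$. At $\lambda=t+t^{-1}$, the integral equals $\log t+1/(2t^2)$ and $\partial_\lambda\mathcal J=(t-t^{-1})/2$.

\item[(F4)] An $L$-Lipschitz function $F$ on $SO(n)^m$, in the Frobenius metric, satisfies $\PP(F>\E F+t)\le e^{-cnt^2/L^2}$ \citep[Theorem 5.17]{meckes}. The Ricci curvature of $SO(n)$ is $(n-2)/4$. Hence, by the Bakry--\'Emery criterion \citep[Section 4.4]{agz}, if $n\ge8$ and $\|\operatorname{Hess}\mathcal H\|\le n/8$, then the Haar measure tilted by $e^{\mathcal H}$ satisfies $|\operatorname{Cov}(F_1,F_2)|\le16\operatorname{Lip}(F_1)\operatorname{Lip}(F_2)/n$.
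\end{description}

\subsection{Section \ref{sec:model} proofs (Information)}\label{pf:info}

\begin{proof}[Proof of Proposition \ref{prop:phi}]
1. On the real line write $g_\mu(x)=b-ih$, so that $b=\xi/2$ and $h=\pi p$. By (F1), $\omega(x)=u+ih$ with $u=x-b$ traces the graph of $h(u)$. Cauchy's theorem gives $\int g_\mu^3dx=0$, whose imaginary part is $3\int b^2h\,dx=\int h^3dx$. Therefore
\[
\int\xi^2d\mu=\frac4{3\pi}\int h^3dx=\frac{4\pi^2}3\int p^3dx.
\]
The integrand in \eqref{phi} is positive exactly on the bounded semialgebraic set $\Omega=\{0<s<h(u)\}$. Put $w_t=((u-t)^2+s^2)^{-1}$. The Lipschitz vector field $s^2w_t\cdot(u-t,s)$ has divergence $2s^2w_t$ and vanishes at $s=0$. On the upper boundary of $\Omega$, we have $\int w_t\,d\nu(t)=1$ and $\int(u-t)w_t\,d\nu(t)=b$. The divergence theorem and integration by parts give
\[
\iint_\Omega s^2\!\int w_t\,d\nu(t)=\frac12\int(h^3du-bh^2dh)=\frac12\int h^3du+\frac16\int h^3db.
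\]
Subtracting $\iint_\Omega s^2=\frac13\int h^3du$ leaves $\frac16\int h^3dx$. Multiplying by $8/\pi$ proves the claim.

2. Formula \eqref{phi} defines a convex, increasing, translation invariant function of a positive measure $\nu$. In polar coordinates, its value at a point mass of weight $a$ is $a^2$. Monotonicity gives $\Phi\ge(1-r/n)^2$, and convexity gives $\Phi\le1$. By \eqref{conj} below, $\int(x-\bar x)\xi\,d\mu=1$, where $\bar x$ is the mean of $\mu$. Since $\operatorname{Var}\mu=1+\operatorname{Var}\nu$, the Cauchy--Schwarz inequality gives the remaining bound.

3. Let $a=1-r/n$ and $w=n^{-1}\sum_{t_j\ne0}w_{t_j}$. For $0<\epsilon<1$,
\[
(aw_0+w-1)_+\le(aw_0-1+\epsilon)_++w\one\{w>\epsilon\}.
\]
The first term contributes $a^2/(1-\epsilon)$ to $\Phi$. By hypothesis $w\le o(1)(s^{-2}+s^{-1})$, so the second vanishes for $s$ above some $s_0=o(1)$. Since $\int w\,du\le\pi/s$, it contributes at most $4s_0^2$.
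\end{proof}

\subsection{Section \ref{sec:theory} proofs (Upper bound)}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The groups are independent, so we fix one and drop $k$. Let $d$ bound the rank of $B$, and put $D=B-\tilde B$, so that $A_\ell-\tilde B=Y_\ell+D$.

\medskip\noindent\textbf{The pilot.} Since $\int_1^\infty2x(x^2+s^2)^{-1}ds=2\arctan x$, we have $\nabla\mathcal D=\int_1^\infty\Psi_s\,ds$. This matrix is traceless and has norm at most $\pi$. Let $\Gamma(X)=m^{-1}\sum_\ell\nabla\mathcal D(Y_\ell+X)$. By Lemma~\ref{lem:expand}(1), $\|\Gamma(0)\|\le\lambda/2$ with probability tending to one. Integrating Lemma~\ref{lem:expand}(2) over $s\ge1$ gives, for all symmetric $X$,
\begin{equation}\label{pilotexp}
\|\Gamma(X)-\Gamma(0)-H_*X\|\le\zeta\|X\|_*+\|X\|^2,\qquad\zeta=o_P(1),
\end{equation}
where
\[
H_*=\frac1m\sum_\ell\iiint2\arctan^{[1]}(a-x,b-x)\,d\hat\mu_{Y_\ell}(a)\,d\hat\mu_{Y_\ell}(b)\,d\hat\mu_{Y_\ell}(x).
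\]
The integrand is nonnegative, and is at least one when $a,b,x$ lie in an interval of length one. Lemmas~\ref{lem:free} and~\ref{lem:kol} and Jensen's inequality give $H_*\ge(c\,c_J^2)^3-o_P(1)$.

We next use the cone argument of \citet{nw}. Convexity and optimality give $\|B-D\|_*\le\|B\|_*+\frac12\|D\|_*$. Let $P$ project on the range of $B$, and write $D_2=P^\perp DP^\perp$ and $D_1=D-D_2$. Then $\|B-D\|_*\ge\|B\|_*+\|D_2\|_*-\|D_1\|_*$, so $\|D_2\|_*\le3\|D_1\|_*$. As $D_1$ has rank at most $2d$, it follows that $\|D\|_*^2\le32d\|D\|_F^2$.

The optimality condition also gives $\|\Gamma(D)\|\le\lambda$. Since $\Gamma$ is the gradient of a convex function,
\[
\langle\Gamma(tD)-\Gamma(0),D\rangle\le\tfrac32\lambda\|D\|_*,\qquad 0<t\le1.
\]
Substitute \eqref{pilotexp} and put $x=t\|D\|_*$. This gives $x(H_*/(32d)-\zeta-x)\le\frac32\lambda$ for all $0<x\le\|D\|_*$. Take $x=\min\{\|D\|_*,H_*/(128d)\}$. With probability tending to one we obtain $x\le96d\lambda/H_*$, and $\lambda\to0$, so
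\begin{equation}\label{pilotrate}
\|D\|_*=O_P(m^{-1/2}).
\end{equation}

\medskip\noindent\textbf{The update.} By Lemma~\ref{lem:kol} and the choice of $\eta$, both $\sum_\ell V_\eta(Y_\ell)$ and $\sum_\ell H_\eta(Y_\ell)$ equal $J+o_P(m)$. The functional $V_\eta$ is a triple integral of a $C\eta^{-3}$-Lipschitz kernel. So Lidskii's inequality gives $|V_\eta(Y_\ell+D)-V_\eta(Y_\ell)|\le C\eta^{-3}\|D\|_*/n$, and hence $\hat J/J\to1$. By Lemma~\ref{lem:expand}(2),
\[
\Bigl\|\hat B-B-\hat J^{-1}\sum_\ell\Psi_\eta(Y_\ell)\Bigr\|
\le\Bigl|\hat J^{-1}\sum_\ell H_\eta(Y_\ell)-1\Bigr|\,\|D\|+\frac m{\hat J}\bigl(\zeta_\eta\|D\|_*+2\eta^{-3}\|D\|^2\bigr).
\]
By \eqref{pilotrate}, the right side is $o_P(m^{-1/2})$. Finally, condition on the spectra of the $Y_\ell$ and apply Lemma~\ref{lem:clt} to the matrices $\Psi_\eta(Y_\ell)/(\sum_{\ell'}V_\eta(Y_{\ell'}))^{1/2}$. The cubes of their norms sum to $O_P(\eta^{-3}m^{-1/2})=o_P(1)$, so their sum is $G+o_P(1)$.
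\end{proof}

\subsection{Section \ref{sec:theory} proofs (Lower bound)}

Consider one layer $Y=R+E$. Given $Y$, let $E'$ be a draw from the conditional law of $E$, conditionally independent of $E$. The pairs $(Y,E)$ and $(Y,E')$ have the same law, and $(Y,E,E')$ is jointly orthogonally invariant. Also $\tr E'=\tr E$, because $\tr R$ is not random.

The key fact is that the overlap of $E$ and $E'$ is at most $\Phi$, up to a small error. This is related to the eigenvector equipartition results of \citet{cipolloni}. We need exponentially small failure probabilities, uniformly over unbounded spectra, and obtain them by a different argument.

\begin{lemma}[Posterior overlap]\label{lem:overlap}
Fix $0<\epsilon<1$ and let $\eta=\epsilon^6$. With a universal constant $C$, w.o.p.,
\[
\tau(EE')\le\Phi+\epsilon,\qquad V_\eta(Y)\le\Phi+C\epsilon,\qquad\tau\bigl((E+E'-\Psi_\eta(Y))^2\bigr)\le2-\Phi+C\epsilon.
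\]
\end{lemma}

\begin{proof}
Write $Y=U\diag(y)U^\top$, where $U$ has columns $u_i$. Put $r_i=u_i^\top Ru_i$ and $e_i=u_i^\top Eu_i=y_i-r_i$. We may assume $\|E\|,\|E'\|\le3$. Fix a large integer $L$. The first four steps show that, w.o.p.,
\begin{equation}\label{diagbound}
n^{-1}\sum_ie_i^2\le\Phi+C/L.
\end{equation}

\noindent\textbf{Step 1: local averages.} Let $f$ be a deterministic $C^2$ function with $\|f\|_\infty$, $\|f'\|_\infty$, $\|f'\|_1$, and $\|f''\|_1$ at most a fixed $b$. We claim that for fixed $t>0$, w.o.p.,
\begin{equation}\label{stein}
\Bigl|\tau(f(Y))-\int f\,d\mu\Bigr|\le t,\qquad\Bigl|\tau(f(Y)E)-\int f\xi\,d\mu\Bigr|\le t.
\end{equation}
The first bound follows from Lemma~\ref{lem:kol}. For the second, condition on $R$. Gaussian integration by parts gives
\[
\E\tau(f(Y)E)=\frac2{n^2}\E\sum_{i\le j}f^{[1]}(y_i,y_j)=\E\iint f^{[1]}d\hat\mu_Yd\hat\mu_Y+O(b/n).
\]
In each variable, $f^{[1]}$ has total variation at most $\|f''\|_1$. By Lemma~\ref{lem:kol} and \eqref{conj}, the mean is therefore $\int f\xi\,d\mu+o(1)$. Let $\chi$ clip its argument at $\pm3$. The function $\tau(f(Y)\chi(E))$ equals $\tau(f(Y)E)$ w.o.p., has the same mean up to $o(1)$, and is $4bn^{-1/2}$-Lipschitz in $E$ for the Frobenius norm. Gaussian concentration proves the claim.

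\medskip\noindent\textbf{Step 2: the $r_i$ are almost sorted.} Given $Y$, the density of $U^\top RU$ with respect to the law of $R$ is proportional to $\exp(\frac n2\sum_iy_ir_i)$. Under the law of $R$ the diagonal entries are exchangeable. So for each permutation $\pi$,
\[
\E\Bigl[\exp\Bigl(\frac n2\sum_iy_i(r_{\pi(i)}-r_i)\Bigr)\Bigm|Y\Bigr]=1.
\]
By Markov's inequality and a union bound, with probability at least $1-n!\,n^{-2n}$,
\begin{equation}\label{sorted}
\sum_iy_i(r_{\pi(i)}-r_i)\le4\log n\quad\text{for all permutations }\pi.
\end{equation}

\noindent\textbf{Step 3: sparse parts of the spectrum.} For $j\in\mathbb Z$, let $\Pi_j$ be the spectral projection of $R$ on $[j-L-2,j+L+2]$. Call $j$ \emph{heavy} if $\Pi_j$ has rank above $n/L^2$, and \emph{light} otherwise. There are at most $4L^3$ heavy integers. At most $4Ln$ of the $\Pi_j$ are nonzero, and they are independent of $E$. Hence, w.o.p., $\|\Pi_jE\Pi_j\|\le3/L$ for all light $j$.

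If $|y_i-j|\le2$, the identity $(R-y_i)u_i=-Eu_i$ gives $\|(I-\Pi_j)u_i\|\le3/L$. So $|e_i|\le21/L$ whenever $y_i$ is within distance $2$ of a light integer.

\medskip\noindent\textbf{Step 4: dense parts of the spectrum.} Let $w=L^{-4}$ and $N=\lceil n/L^8\rceil$. Take a smooth partition of unity $f_a(x)=f(x/w-a)$, $a\in\mathbb Z$, with $f\ge0$ supported on $[-1,1]$. Assign window $a$ to the integer $\lfloor aw\rfloor$, and call it heavy or light accordingly. In the sum
\[
n^{-1}\sum_ie_i^2=\sum_an^{-1}\sum_if_a(y_i)e_i^2,
\]
the light windows contribute at most $(21/L)^2$. There are at most $4L^7$ heavy windows, so w.o.p.\ \eqref{stein} holds for all their $f_a$ with $t=L^{-8}$. Since $p\le1/\pi$, this implies $\tau(f_a(Y))\le w$.

Let $I_a=\{i:f_a(y_i)>0\}$, and call $a$ \emph{populated} if $|I_a|\ge2N$. For such $a$, let $e_a^-\le e_a^+$ be the $N$-th smallest and $N$-th largest of the $e_i$ with $i\in I_a$. For other $a$, put $e_a^\pm=0$. We claim that populated windows $a$ and $a'\ge a+3$ satisfy
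\begin{equation}\label{quant}
e_{a'}^+-e_a^-\le(a'-a+3)w\le2(a'-a)w.
\end{equation}
If the first inequality fails, pair $N$ indices $i\in I_a$ having $e_i\le e_a^-$ with $N$ indices $i'\in I_{a'}$ having $e_{i'}\ge e_{a'}^+$. Each pair has $w\le y_{i'}-y_i\le(a'-a+2)w$, and therefore $r_i-r_{i'}>w$. Swapping all the pairs makes the left side of \eqref{sorted} equal to $\sum(y_{i'}-y_i)(r_i-r_{i'})>Nw^2$. This is a contradiction for large $n$.

Let $a_1<\dots<a_q$ be the populated windows that are assigned to one integer and lie in one residue class modulo $3$. By \eqref{quant},
\[
\sum_{l\le q}(e_{a_l}^+-e_{a_l}^-)=e_{a_1}^+-e_{a_q}^-+\sum_{l<q}(e_{a_{l+1}}^+-e_{a_l}^-)\le6+2.
\]
Thus the sum of $e_a^+-e_a^-$ over heavy windows is at most $96L^3$. At most $2N$ indices in $I_a$ have $e_i\notin[e_a^-,e_a^+]$, so
\[
\sum_{a\text{ heavy}}\frac1n\sum_if_a(y_i)(e_i-e_a^-)^2\le\sum_{a\text{ heavy}}\Bigl(6w(e_a^+-e_a^-)+\frac{72N}n\Bigr)\le\frac CL.
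\]
For $x=e_a^-$ we have $e_i^2=(e_i-x)^2+2xe_i-x^2$, and \eqref{stein} gives
\[
\frac1n\sum_if_a(y_i)(2xe_i-x^2)\le\int f_a(2x\xi-x^2)\,d\mu+15L^{-8}\le\int f_a\xi^2d\mu+15L^{-8}.
\]
Summing over heavy windows and using Proposition~\ref{prop:phi}(1) proves \eqref{diagbound}.

\medskip\noindent\textbf{Step 5: conclusion.} Let $X=U^\top EU$ and $X'=U^\top E'U$, so that $\tau(EE')=n^{-1}\sum_{i,j}X_{ij}X'_{ij}$. By \eqref{diagbound} for $E$ and for $E'$, the diagonal terms contribute at most $\Phi+C/L$. By the density in Step 2, the conditional law of $X'$ is invariant under conjugation by diagonal sign matrices. The remaining terms are thus distributed as $n^{-1}\sum_{i\ne j}\varepsilon_i\varepsilon_jX_{ij}X'_{ij}$, with independent random signs $\varepsilon_i$. The entrywise product of $X$ and $X'$ has operator norm at most $9$, so by the Hanson--Wright inequality this sum is at most $\epsilon/2$ w.o.p. Taking $L$ large proves the first bound.

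The second bound follows from Lemma~\ref{lem:kol}. That lemma, together with \eqref{stein} for $f=\psi_\eta^\mu$ and Lemma~\ref{lem:free}, also gives $\tau(\Psi_\eta(Y)E)\ge\Phi-C\epsilon$ w.o.p., and the same holds for $E'$. Moreover, $\tau(E^2)$ and $\tau(E'^2)$ are at most $1+\epsilon$ w.o.p. Expanding the square bounds the last quantity by $2+2\Phi-4\Phi+\Phi+C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By subtraction, we may take $B_k^0=0$. Assumption~\ref{as:size} gives $\max_k|\delta_k|\to0$ and $\sum_km_k\delta_k^2\le C$. Fix a small $\epsilon>0$. The constants $C$ below do not depend on $\epsilon$, and all bounds are for large $n$.

For a layer with weight $\delta$, the density of $E+\delta vv^\top$ with respect to the law of $E$ is
\[
l_v(E)=\exp\bigl(\tfrac n2\delta\,v^\top Ev-\tfrac n4\delta^2\bigr).
\]
Let $L_v=\E_0[l_v(E)\one\{\|E\|\le3\}\mid Y]$, and let $\mathbf L_v$ be the product of these over all layers. Since $\log m_k=o(n)$, with probability tending to one all layers have $\|E+\delta vv^\top\|\le3$. So every event $\mathcal B$ concerning $v$ and the data satisfies
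\begin{equation}\label{change}
\PP_1(\mathcal B)\le\E_v\E_0[\mathbf L_v\one_{\mathcal B}]+o(1).
\end{equation}

We remove exceptional events as follows. Suppose that $X$ is bounded above by a constant $x_0>0$, and $X\le b$ w.o.p.\ for some $b\ge0$. Let $0\le y\le n\delta^2$, and let $0\le W\le e^{3n|\delta|}$ be a random weight. Since $e^{yX}\le e^{yb}(1+x_0ye^{x_0y}\one\{X>b\})$ and $\delta\to0$,
\begin{equation}\label{tool}
\E[We^{yX}]\le e^{yb}(\E W+\delta^2).
\end{equation}
Write $\mathcal G=\{\|E\|\le3,\ \|E'\|\le3\}$.

\medskip\noindent\textbf{Below the threshold.} Let $\theta<1$, and let $v,v'$ be unit vectors with $v^\top v'=q$. By joint invariance, Lemma~\ref{lem:two}, and $\tau(E)=\tau(E')$,
\[
\E_0[L_vL_{v'}]=\E[l_v(E)l_{v'}(E')\one_{\mathcal G}]\le e^{C\delta^2}\,\E\Bigl[W\exp\Bigl(\frac n2\delta^2q^2\bigl(\tau(EE')+\epsilon\bigr)\Bigr)\Bigr],
\]
where $W=e^{-n\delta^2/2}\cZ(\delta E)\cZ(\delta E')\one_{\mathcal G}$. Let $\E_q$ denote the average over independent uniform $v$ and $v'$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sph},
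\[
\E W\le\E_q\E[l_v(E)l_{v'}(E)]=\E_qe^{n\delta^2q^2/2}\le(1-\delta^2)^{-1/2}.
\]
Apply \eqref{tool} with $X=\tau(EE')\one_{\mathcal G}$ and Lemma~\ref{lem:overlap}, and multiply over layers:
\[
\E_0[\mathbf L_v\mathbf L_{v'}]\le C\exp\bigl(\tfrac n2q^2(\theta^2+C\epsilon)\bigr).
\]
For small $\epsilon$, Lemma~\ref{lem:sph} shows that $\E_0(\E_v\mathbf L_v)^2$ is bounded. With \eqref{change} and the Cauchy--Schwarz inequality, this proves Part 1. Also, if $\hat\Pi$ has rank at most $r$, then
\[
\E_v\E_0[\mathbf L_v\|\hat\Pi v\|^2]=\E_0\bigl\langle\hat\Pi,\E_v[\mathbf L_vvv^\top]\bigr\rangle\le\bigl(r\,\E_q\bigl[q^2\,\E_0\mathbf L_v\mathbf L_{v'}\bigr]\bigr)^{1/2}.
\]
The right side tends to zero by H\"older's inequality. This proves Part 2 for $\theta<1$.

\medskip\noindent\textbf{At and above the threshold.} Let $\theta\ge1$ and fix $x>1-\theta^{-2}$. We compare $\mathbf L_v$ with the likelihood of an exponential family. With $\eta=\epsilon^6$, put
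\[
T=\sum_{k,\ell}\delta_k\Psi_\eta(A_{k\ell}),\qquad\tilde{\mathbf L}_v=\exp\Bigl(\frac n2v^\top Tv-\frac n4\sum_kJ_k\delta_k^2\Bigr).
\]
We first show that
\begin{equation}\label{surrogate}
\E_0\tilde{\mathbf L}_v\le e^{C\epsilon n},\qquad\E_0[\mathbf L_v^2/\tilde{\mathbf L}_v]\le e^{C\epsilon n}.
\end{equation}
Both expectations factor over layers. For the first, Lemmas~\ref{lem:sph} and~\ref{lem:overlap} and \eqref{tool} give
$\E\cZ(\delta\Psi_\eta(Y))\le\exp(\frac n4\delta^2(\Phi+C\epsilon))$.
For the second, let $N=E+E'-\Psi_\eta(Y)$, so that $\tr N=2\tr E$. Apply Lemma~\ref{lem:sph} to the traceless part of $\delta N$:
\begin{align*}
\E_0\bigl[L_v^2e^{-\frac n2\delta v^\top\Psi_\eta(Y)v}\bigr]
&=e^{-n\delta^2/2}\,\E[\cZ(\delta N)\one_{\mathcal G}]\\
&\le e^{-n\delta^2/2}\,\E\bigl[\one_{\mathcal G}\,e^{\delta\tr E}e^{\frac n4\delta^2(\tau(N^2)+\epsilon)}\bigr]
\le e^{-\frac n4\delta^2(\Phi-C\epsilon)}.
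\end{align*}
The last step uses \eqref{tool}, Lemma~\ref{lem:overlap}, and $\E e^{\delta\tr E}=e^{\delta^2}$. This proves \eqref{surrogate}.

By (F2), there are sets $\mathcal T_n$ of matrices that contain $\theta vv^\top+G$ with probability tending to one, and such that every sequence $X_n\in\mathcal T_n$ satisfies the hypotheses of (F3) with $\lambda=\theta+\theta^{-1}$. For $X\in\mathcal T_n$, a projection $\Pi$ of rank at most $r$, and $t>0$,
\[
\E_u\bigl[e^{\frac n2\theta u^\top Xu}\one\{\|\Pi u\|^2\ge x\}\bigr]\le e^{-n\theta tx/2}\,\cZ(\theta(X+t\Pi)).
\]
Adding $t\Pi$ keeps the limiting spectrum and raises the largest eigenvalue by at most $t$. Apply (F3) along subsequences, and note that $\partial_\lambda\mathcal J(\theta,\theta+\theta^{-1})<\theta x/2$. For a small fixed $t$, the right side is therefore at most $e^{-c_0n}\cZ(\theta X)$, uniformly in $X$ and $\Pi$. Here $c_0>0$ depends only on $x$ and $\theta$.

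Under $\PP_1$, Lemma~\ref{lem:expand}(2) gives
\[
T=\sum_{k,\ell}\delta_k\Psi_\eta(Y_{k\ell})+\Bigl(\sum_{k,\ell}\delta_k^2H_\eta(Y_{k\ell})\Bigr)vv^\top+o_P(1).
\]
By Lemma~\ref{lem:kol}, both $\sum\delta_k^2H_\eta(Y_{k\ell})$ and $\sum\delta_k^2V_\eta(Y_{k\ell})$ are within $C\epsilon+o_P(1)$ of $\theta^2$. Lemma~\ref{lem:clt} then gives $\|T-\theta(\theta vv^\top+G)\|\le C\epsilon+o_P(1)$. So, after increasing $C$, the event $\mathcal A$ that $T$ is within $C\epsilon$ of $\theta\mathcal T_n$ has $\PP_1(\mathcal A)\to1$. This event depends only on the data, and on it
\[
\E_v\bigl[\tilde{\mathbf L}_v\one\{\|\hat\Pi v\|^2\ge x\}\bigr]\le e^{(C\epsilon-c_0)n}\,\E_v\tilde{\mathbf L}_v.
\]
Let $\mathcal B=\mathcal A\cap\{\|\hat\Pi v\|^2\ge x\}$. By the Cauchy--Schwarz inequality and \eqref{surrogate},
\[
\E_v\E_0[\mathbf L_v\one_{\mathcal B}]\le\bigl(\E_v\E_0[\mathbf L_v^2/\tilde{\mathbf L}_v]\bigr)^{1/2}\bigl(\E_v\E_0[\tilde{\mathbf L}_v\one_{\mathcal B}]\bigr)^{1/2}\le e^{(C\epsilon-c_0/2)n}.
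\]
For small $\epsilon$ this tends to zero, and \eqref{change} completes the proof.
\end{proof}

\subsection{Section \ref{sec:theory} proofs (Corollaries)}

For a projection $P$, write $\mathcal P(N)=N-P^\perp NP^\perp$. If $P$ is deterministic with fixed rank $r$, then $\|\mathcal P(G)\|_F^2=2\|GP\|_F^2-\|PGP\|_F^2\to2r$. For matrices of bounded rank, convergence in the operator and Frobenius norms is the same.

\begin{proof}[Proof of Corollary \ref{cor:risk}]
1. Let $X=\hat J_c^{1/2}\hat B_c$ and $\Theta=\hat J_c^{1/2}B_c$. By Theorem~\ref{thm:upper}, $X=\Theta+G+o_P(1)$. Put $\beta_j=(1-\theta_j^{-2})_+$, and note that $\varphi(\theta_j+\theta_j^{-1})=\theta_j\beta_j$ for $|\theta_j|>1$. If all $\theta_j$ are finite, expanding the square and using (F2) gives
\[
\|\varphi([X]_d)-\Theta\|_F^2\to\sum_j\theta_j^2(1-\beta_j^2)=\sum_j\mathcal R(\theta_j).
\]
In general, let $P$ project on the $r$ eigenvectors of $B_c$ with $|\theta_j|=\infty$. Lemma~\ref{lem:trunc} gives
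\[
[X]_r=P\Theta P+\mathcal P(G)+o_P(1),\qquad X-[X]_r=P^\perp(\Theta+G)P^\perp+o_P(1).
\]
The function $\varphi$ changes the first part by $o_P(1)$, so this part contributes $2r$. The finite case applies to the second part. The two errors are asymptotically orthogonal, so their squares add.

2. We may take $B_k^0=0$. Now let $\Theta=J_c^{1/2}B_c=\sum_j\theta_jv_jv_j^\top$ and $\bar\Theta=J_c^{1/2}\bar B$. Projecting on a ball that contains $\Theta$ can only reduce the loss, so assume $\|\bar\Theta\|_F\le C$. For $|\theta_j|>1$, let $\hat u_j$ be the eigenvector of $X$ given by (F2), so that $(\hat u_j^\top v_j)^2\to\beta_j$. For other $j$, put $\hat u_j=0$. Let $\Theta^*=\sum_j\theta_j\beta_j\hat u_j\hat u_j^\top$.

Fix $r$, and let $\hat\Pi$ project on the span of the $\hat u_j$ and the range of $[\bar\Theta]_r$. Theorem~\ref{thm:lower}, applied conditionally on the other $v_i$, gives $\|\hat\Pi v_j\|^2\le\beta_j+o_P(1)$. Hence $\hat\Pi v_j=\pm\beta_j^{1/2}\hat u_j+o_P(1)$, and $\langle[\bar\Theta]_r,\Theta-\Theta^*\rangle=o_P(1)$. Since $\|\bar\Theta-[\bar\Theta]_r\|\le Cr^{-1/2}$ and $r$ is arbitrary, $\langle\bar\Theta,\Theta-\Theta^*\rangle=o_P(1)$. Therefore
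\[
\|\bar\Theta-\Theta\|_F^2=\|\bar\Theta-\Theta^*\|_F^2+\|\Theta\|_F^2-\|\Theta^*\|_F^2+o_P(1)\ge\sum_j\mathcal R(\theta_j)-o_P(1).
\]
The minimax statement follows from Part 1 along subsequences, since $\mathcal R\le2$, and from Part 2 with large $\theta_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Take $c=(1,-1,0,\dots,0)$. By Theorem~\ref{thm:upper} and (F2), the statistic $\hat J_c^{1/2}\|\hat B_c\|$ tends to $2$ under the null hypothesis, and is at least $\theta+\theta^{-1}-o_P(1)$ under the alternative when $\theta>1$. For $\theta<1$, apply Theorem~\ref{thm:lower}(1) with $B_k^0=0$ and $\delta_k=\theta c_kJ_c^{1/2}/J_k$. These weights satisfy $\delta_1-\delta_2=\theta J_c^{-1/2}$ and $\sum_kJ_k\delta_k^2=\theta^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:split}]
Multiply all matrices by $M^{1/2}$. Call a random matrix $N$ \emph{diffuse} if $\|N\|=O_P(1)$ and $a^\top Nb=o_P(1)$ for all deterministic sequences of unit vectors $a,b$. This property is preserved by sums, by $o_P(1)$ perturbations, and by multiplication with bounded deterministic matrices. By Theorem~\ref{thm:upper}, $N_k=\hat B_k-B_k$ is diffuse.

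Let $F$ concatenate orthonormal eigenbases for the ranges of $S,Q_1,Q_2$. Its singular values tend to one. Put
\[
Z_1=(F^\top)^\dagger\diag(\tfrac12I,I,0)F^\top,\qquad Z_2=(F^\top)^\dagger\diag(\tfrac12I,0,I)F^\top.
\]
With $C_0=B_1+B_2$, we have $B_i=C_0Z_i$ and $Z_1^\top C_0Z_2=S/2$. By Lemma~\ref{lem:trunc}, the matrices $\hat C-C_0$ and $N_i'=\hat B_i-\hat CZ_i$ are diffuse, and $\hat P=\hat C\hat C^\dagger$ is within $o_P(1)$ of a deterministic projection. Also $\hat C^\dagger=o_P(1)$. Hence
\[
\hat B_1\hat C^\dagger\hat B_2-S/2=Z_1^\top(\hat C-C_0)Z_2+N_1'^\top\hat PZ_2+Z_1^\top\hat PN_2'+N_1'^\top\hat C^\dagger N_2'
\]
is diffuse.

Let $\mathcal P_0$ and $\mathcal P_k$ correspond to the ranges of $S$ and $Q_k$. Because the cosines vanish, $\mathcal P_k\mathcal P_0(N)$ and $\mathcal P_0\mathcal P_k(N)$ are $o_P(1)$ for every diffuse $N$. Lemma~\ref{lem:trunc} gives $\tilde S=S+\mathcal P_0(N)+o_P(1)$ with $N$ diffuse. Two further applications give
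\[
\hat Q_k=Q_k+\mathcal P_k(N_k)+o_P(1),\qquad\hat S=S+\mathcal P_0\Bigl(\frac{\sum_kJ_kN_k}{\sum_kJ_k}\Bigr)+o_P(1).
\]
The stated errors now follow from Theorem~\ref{thm:upper}.

For optimality, apply Corollary~\ref{cor:risk}(2) with the other components known. Take $c$ to be the $k$-th coordinate vector for $Q_k$, and $c_k=J_k/\sum_{k'}J_{k'}$ for $S$. Let the $\theta_j$ diverge sufficiently slowly. The random parameters then satisfy the hypotheses with probability tending to one.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}[Regularity of $\mu$]\label{lem:free}
With universal constants, $p\le1/\pi$, $|\xi|\le2$, and $\|\psi_\eta^\mu-\xi\|_{L^2(\mu)}\le C\eta^{1/6}$. Some interval of length one has $\mu$-measure at least $c\Phi^2$. For $f\in C^1$,
\begin{equation}\label{conj}
\int f\xi\,d\mu=\iint f^{[1]}d\mu\,d\mu.
\end{equation}
\end{lemma}

\begin{proof}
Write $g=g_\mu$ and $w=(\omega(z)-t)^{-1}$. By (F1), $\int|w|^2d\nu\le1$, so $|g|\le1$. Differentiating $g=g_\nu\circ\omega$ gives $g'=-a/(1-a)$, where $a=\int w^2d\nu$. Here $|a|\le1$ and
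\[
\re(1-a)\ge\int(|w|^2-\re w^2)\,d\nu=2\int(\im w)^2d\nu\ge2(\im g)^2.
\]
Thus $(\im g)^3$ is $\frac32$-Lipschitz on the closed upper half-plane. The probability density $p_\eta=-\pi^{-1}\im g(\cdot+i\eta)$ therefore satisfies $\|p_\eta-p\|_2^2\le2\|p_\eta-p\|_\infty\le C\eta^{1/3}$. The function $\psi_\eta^\mu-\xi$ is $2\pi$ times the Hilbert transform of $p_\eta-p$, and this transform is an $L^2$ isometry. This proves the approximation bound.

Let $p_*=\max p$. Since $p^3$ is Lipschitz, $p\ge p_*/2$ on an interval of length $cp_*^3\le1$, while $\Phi\le Cp_*^2$ by Proposition~\ref{prop:phi}(1). This gives the interval. Finally, symmetrize the double integral $\int f\psi_\eta^\mu d\mu$ and let $\eta\to0$ to get \eqref{conj}.
\end{proof}

\begin{lemma}[Spectrum of a layer]\label{lem:kol}
Let $\Delta$ be the Kolmogorov distance between $\hat\mu_Y$ and $\mu$. Uniformly in $\Lambda$, $\E\Delta\le Cn^{-1/12}$, and $\Delta\le t$ w.o.p.\ for each fixed $t>0$. For $\eta\le1$,
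\[
\|\Psi_\eta(Y)-\psi_\eta^\mu(Y)\|\le C\eta^{-1}\Delta,\qquad|V_\eta(Y)-\Phi|+|H_\eta(Y)-\Phi|\le C(\eta^{1/6}+\eta^{-2}\Delta).
\]
\end{lemma}

\begin{proof}
We may take $R=\Lambda$. Let $\im z=s\ge s_0:=n^{-1/6}$, $Z=(z-Y)^{-1}$, and $\bar g=\E\tau(Z)$. Gaussian integration by parts gives $\E[EZ]=\E[\tau(Z)Z+Z^2/n]$. The Poincar\'e inequality bounds the standard deviation of $\tau(Z)$ by $C/(ns^2)$. Substituting in $(z-\Lambda)Z=I+EZ$ yields
\[
\bar g=g_\nu(z-\bar g)+e,\qquad|e|\le Cn^{-1}(s^{-3}+s^{-4})\le s/2.
\]
As in \citet{ht}, we absorb the error into $z$. The point $\omega'=z-\bar g$ lies in the upper half-plane, and so does $\omega'+g_\nu(\omega')=z-e$. Hence $\omega'$ lies above the graph of $h$, and (F1) gives $\bar g-e=g_\mu(z-e)$. It follows that $|\bar g-g_\mu(z)|\le Cn^{-1}(s^{-3}+s^{-6})$.

The distribution function of a measure $\alpha$ convolved with the Cauchy law of scale $s_0$ is $\frac12+\frac1\pi\int_{s_0}^\infty\re g_\alpha(x+is)\,ds$. So the smoothed distribution functions of $\E\hat\mu_Y$ and $\mu$ differ by at most $C/(ns_0^5)$. The Cauchy variable exceeds $s_0^{1/2}$ in magnitude with probability at most $s_0^{1/2}$, and $p\le1/\pi$. Hence the unsmoothed functions differ by at most $Cn^{-1/12}$.

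Resampling one row and column of $E$ changes $\hat\mu_Y(-\infty,x]$ by at most $2/n$. McDiarmid's inequality at $1/t$ quantiles of $\mu$ gives $\PP(\Delta>Cn^{-1/12}+2t)\le(2/t)e^{-nt^2/2}$. This proves the claims on $\Delta$.

The kernel defining $\psi_\eta^\alpha$ has total variation at most $C/\eta$. Both $V_\eta(\alpha)$ and $H_\eta(\alpha)$ are triple integrals whose kernels have total variation at most $C\eta^{-2}$ in each variable. For $H_\eta$, the kernel is $-2\re[(a-x+i\eta)^{-1}(b-x+i\eta)^{-1}]$. Finally, by Lemma~\ref{lem:free}, $V_\eta(\mu)$ and $H_\eta(\mu)=\int\psi_\eta^\mu\xi\,d\mu$ are within $C\eta^{1/6}$ of $\Phi$.
\end{proof}

\begin{lemma}[Uniform expansion]\label{lem:expand}
\leavevmode
\begin{enumerate}
\item Let $X_1,\dots,X_m$ be independent, traceless, orthogonally invariant symmetric matrices with norms at most $b$. Then $\|\sum_\ell X_\ell\|\le Cb\sqrt m$, both in expectation and with probability at least $1-e^{-n}$.
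\item For $s>0$ there is a random variable $\zeta_s$ with $\E\zeta_s\le Cs^{-2}(m^{-1/2}+n^{-1})$ such that, for all symmetric $D$,
\[
\Bigl\|\frac1m\sum_\ell\bigl(\Psi_s(Y_\ell+D)-\Psi_s(Y_\ell)-H_s(Y_\ell)D\bigr)\Bigr\|\le\zeta_s\|D\|_*+2s^{-3}\|D\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the spectra. The eigenvector matrices can then be taken independent and Haar on $SO(n)$.

1. For a unit vector $a$, the variable $a^\top\sum_\ell X_\ell a$ is centered and $2b\sqrt m$-Lipschitz. Apply (F4) on a $\frac14$-net of the sphere with at most $9^n$ points.

2. By Lidskii's inequality, $\|\psi_s^{\hat\mu_{Y+D}}-\psi_s^{\hat\mu_Y}\|_\infty\le2\|D\|_*/(ns^2)$. With $Z_x=(Y-x+is)^{-1}$, the resolvent identity gives
\[
\Bigl\|\psi_s^{\hat\mu_Y}(Y+D)-\Psi_s(Y)+2\re\int Z_xDZ_x\,d\hat\mu_Y(x)\Bigr\|\le2s^{-3}\|D\|^2.
\]
Write $Z_x=z_xI+N_x$ with $N_x$ traceless, so that
\[
Z_xDZ_x=z_x^2D+z_x(N_xD+DN_x)+N_xDN_x.
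\]
The first term produces $H_s(Y)D$. For the second, Part 1 applies to the matrices $\re\int z_xN_x\,d\hat\mu_Y$, whose norms are at most $2s^{-2}$. For the third, expand $D$ in its eigenbasis. The average over layers then has norm at most $2m^{-1}\|D\|_*\sup_{a,b}F(a,b)^2$, where $a,b$ are unit vectors and
\[
F(a,b)^2=\sum_\ell\int|a^\top N_{\ell,x}b|^2\,d\hat\mu_{Y_\ell}(x).
\]
For fixed $a,b$, the variable $F$ is $(4/s)$-Lipschitz in the eigenvector matrices, and $\E F^2\le Cm/(ns^2)$. Since $F$ is a norm of a bilinear function of $(a,b)$, its supremum is at most twice its maximum over a pair of $\frac14$-nets. So (F4) gives $\E\sup F^2\le Cs^{-2}(1+m/n)$. Let $\zeta_s$ be the sum of the resulting coefficients of $\|D\|_*$.
\end{proof}

\begin{lemma}[One spherical integral]\label{lem:sph}
If $\|X\|<1$, then $\cZ(X)\le\det(I-X)^{-1/2}$. In particular, $\E_qe^{ntq^2/2}\le(1-t)^{-1/2}$ for $0\le t<1$. For traceless $X$ with $\|X\|\le\frac12$,
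\[
\log\cZ(X)\le\tfrac n4\tau(X^2)(1+2\|X\|).
\]
\end{lemma}

\begin{proof}
A standard Gaussian vector $x$ has a uniform direction independent of $\|x\|^2$, and $\E\|x\|^2=n$. Jensen's inequality gives $\cZ(X)\le\E e^{x^\top Xx/2}=\det(I-X)^{-1/2}$. For the last bound, expand the logarithm of the determinant.
\end{proof}

\begin{lemma}[Gaussian approximation in operator norm]\label{lem:clt}
Let $W=\sum_\ell O_\ell D_\ell O_\ell^\top$, with independent Haar matrices $O_\ell$ and deterministic traceless diagonal $D_\ell$. If $\sum_\ell\tau(D_\ell^2)=1$ and $\sum_\ell\|D_\ell\|^3\to0$, then $W$ can be coupled with a GOE matrix $G$ so that $\|W-G\|=o_P(1)$.
\end{lemma}

\begin{proof}
The orthogonal group acts irreducibly on traceless symmetric matrices. So $O_\ell D_\ell O_\ell^\top$ has the same mean and covariance as $c_\ell$ times the traceless part of a GOE matrix, where $c_\ell^2=\tau(D_\ell^2)(1+O(1/n))$. For nonreal $z$, the third derivative of $X\mapsto|\tau((z-X)^{-1})-g_{\mu_{sc}}(z)|^2$ in direction $N$ is at most $C_z\|N\|^3$. Replacing the summands by Gaussian ones, one at a time, changes its mean by at most $C_z\sum_\ell\|D_\ell\|^3$. Hence $\hat\mu_W\to\mu_{sc}$ in probability.

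We locate the edges with spherical integrals, following an idea of \citet{gh}. By Lemma~\ref{lem:sph}, for each fixed $t$ and each unit vector $u$,
\[
\E e^{\frac n2tu^\top Wu}\le e^{\frac n4t^2(1+o(1))}.
\]
A net argument with $t=\pm4$ gives $\|W\|\le8$ with probability tending to one. Markov's inequality gives $n^{-1}\log\cZ(tW)\le t^2/4+o_P(1)$.

Suppose that, for some $t>1$, the largest eigenvalue exceeds $t+t^{-1}$ with probability not tending to zero. Then we can select a subsequence of realizations that have all these properties and whose extreme eigenvalues converge. By (F3), $\mathcal J(t,t+t^{-1})\le t^2/4$. This is false, because
\[
\mathcal J(t,t+t^{-1})-t^2/4=\tfrac14(t^2-t^{-2}-4\log t)>0.
\]
The same argument applies to $-W$.

Since $\mu_{sc}$ has connected support, the ordered eigenvalues of $W$ are thus uniformly within $o_P(1)$ of those of an independent GOE matrix. Both matrices are orthogonally invariant, so they can be given the same eigenvectors.
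\end{proof}

\begin{lemma}[Two spherical integrals]\label{lem:two}
Let $X,X'$ be symmetric with norms at most $3$, and let $|\delta|\le1/100$ and $n\ge8$. Let $\mathcal K(q)$ be the mean of $\exp(\frac n2\delta(v^\top Xv+v'^\top X'v'))$ over a uniformly rotated pair of unit vectors with $v^\top v'=q$. Then
\[
\mathcal K(q)\le\cZ(\delta X)\cZ(\delta X')\exp\Bigl(C\delta^2+\frac n2\delta^2q^2\bigl[\tau(XX')-\tau(X)\tau(X')+C|\delta|+C/n\bigr]\Bigr).
\]
\end{lemma}

\begin{proof}
Let $O$ be Haar on $SO(n)$, with columns $o_i$. Write $q=\sin\phi$ with $|\phi|<\pi/2$, and take $v=o_1$ and $v'=o_1\sin\phi+o_2\cos\phi$. Denote the exponent by $\mathcal H_\phi$, and the mean under the Haar measure tilted by $e^{\mathcal H_\phi}$ by $\langle\cdot\rangle_\phi$.

The same average, taken for an arbitrary pair of vectors, depends only on their Gram matrix. For $i\ge3$, the pair $(v+so_i,v'+to_i)$ has squared norms $1+s^2$ and $1+t^2$ and inner product $q+st$. So the mixed derivative of the average at $s=t=0$ is $\mathcal K'(q)$. Differentiating under the integral and summing over $i\ge3$ gives
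\begin{equation}\label{ode}
(n-2)\frac{\mathcal K'(q)}{\mathcal K(q)}=n^2\delta^2\bigl(\sin\phi\,\langle W_1\rangle_\phi+\cos\phi\,\langle W_2\rangle_\phi\bigr),
\end{equation}
where $W_j=o_1^\top X(I-o_1o_1^\top-o_2o_2^\top)X'o_j$.

The $W_j$ are $C$-Lipschitz in $O$, and $\mathcal H_\phi$ and $\partial_\phi\mathcal H_\phi$ are $Cn|\delta|$-Lipschitz. Also $\|\operatorname{Hess}\mathcal H_\phi\|\le12n|\delta|\le n/8$, so the covariance bound in (F4) holds under each tilt $e^{t\mathcal H_\phi}$, $0\le t\le1$.

Put $\kappa=\tau(XX')-\tau(X)\tau(X')$. At $t=0$ the covariance bound gives $\E W_1=\kappa+O(1/n)$. The derivative in $t$ of the tilted mean is $\operatorname{Cov}(W_1,\mathcal H_\phi)=O(|\delta|)$. Hence $\langle W_1\rangle_\phi=\kappa+O(|\delta|+1/n)$. Changing the signs of $o_2$ and $o_3$ shows that $\langle W_2\rangle_0=0$. Since $\partial_\phi\langle W_2\rangle_\phi=\operatorname{Cov}(W_2,\partial_\phi\mathcal H_\phi)=O(|\delta|)$, we get $\langle W_2\rangle_\phi=O(|\delta q|)$. Integrating \eqref{ode} gives
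\[
\log\mathcal K(q)-\log\mathcal K(0)=\tfrac n2\delta^2q^2\bigl(\kappa+O(|\delta|+1/n)\bigr).
\]
Finally, $\E_qq^2=1/n$, so Jensen's inequality gives $\cZ(\delta X)\cZ(\delta X')=\E_q\mathcal K(q)\ge\mathcal K(0)e^{-C\delta^2}$.
\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
Let $Z$ and $N$ be symmetric, with $\|N\|=O(1)$. Suppose that $Z$ has rank $r$, that $P$ projects on its range, and that its smallest nonzero singular value $\gamma$ diverges. Then the projection $\hat P$ on the range of $[Z+N]_r$ is $P+o(1)$, and $[Z+N]_r=Z+\mathcal P(N)+o(1)$.
\end{lemma}

\begin{proof}
Weyl's inequality gives $\|(Z+N)\hat P^\perp\|\le\|N\|$. Hence $\|Z\hat P^\perp\|\le2\|N\|$ and $\|P-\hat P\|=\|P\hat P^\perp\|\le2\|N\|/\gamma$. It follows that $\|\hat P^\perp Z\hat P^\perp\|\le4\|N\|^2/\gamma$. Therefore
\[
Z+N-[Z+N]_r=\hat P^\perp(Z+N)\hat P^\perp=P^\perp NP^\perp+o(1).\qedhere
\]
\end{proof}

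\end{document}
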